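# Slowfood: The Limits of Loglinear Time Kernel Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fastfood computes $n$ random features of a radial kernel in $d$ dimensions in $O(n\log d)$ time, where Random Kitchen Sinks take $O(nd)$. We determine how much of this gain survives when rotation invariance is weakened to invariance under permutations and sign changes of the coordinates. In the worst case none of it does. We exhibit such kernels for which any linear circuit, followed by arbitrary coordinatewise nonlinearities, needs $(1-o(1))\,n(d-1)$ additions to reach mean squared error $1/n$. The bound is unconditional and allows bias. Random Kitchen Sinks match it, including the leading constant.

For unbiased features we locate the scale at which the speedup is lost. Suppose that the kernel is band-limited, that $n=d$, and that low variance is required up to distance $(\log d)^A$. The optimal worst-case cost is then $d^{1+o(1)}$ for $A\le 3/2$ and $d^{\,2-2/(2A-1)+o(1)}$ for $A>3/2$. The upper bound comes from a new construction that applies to every band-limited kernel with this symmetry.

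## 1 Introduction

Large scale kernel methods often replace a kernel by the inner product of explicit random features. A continuous translation invariant kernel with $k(0)=1$ has a spectral probability measure $\mu$. Random Kitchen Sinks (Rahimi and Recht, 2008) draw $n$ frequencies from it:
$$
k(x-x')=\int e^{i\langle \omega,x-x'\rangle}d\mu(\omega)\approx\frac1n\sum_{j=1}^n\cos\langle \omega_j,x-x'\rangle .
$$
The estimate is unbiased and has variance at most $1/n$. Its cost is that of multiplying $x$ by a dense $n\times d$ matrix.

Fastfood (Le, Sarlós and Smola, 2014) reduces this cost to $O(n\log d)$. For the Gaussian kernel it remains unbiased and has variance $O(1+\|v\|^6)/n$, where $v=x-x'$. The method is announced for all translation invariant kernels. Its construction covers the radial ones, and other symmetry groups are left as a question.

The obvious group to try is that of signed permutations. A kernel has this symmetry when it treats all coordinates alike and ignores their orientation. At first sight this should be enough, since one FFT produces $d$ nearly uncorrelated frequencies from any orbit of the group. However, an orbit of the rotation group is described by one number, which Fastfood keeps in a diagonal matrix. An orbit of signed permutations takes $d$ numbers. We show that a circuit must pay for these numbers, and we find how many orbits it needs.

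## 2 Related Work

**Structured Features.** Variants and refined analyses of Fastfood are due to Yu et al. (2016), Cherapanamjeri and Nelson (2022), and Mahabadi, Silwal and Wagner (2026). Choromanski and Sindhwani (2016) study circulant and related Gaussian matrices. Yang et al. (2015) treat spectral mixtures with separate Fastfood blocks for each component. Dao, De Sa and Ré (2017) choose frequencies by matching moments, as our construction also does. All of these are upper bounds.

**Lower Bounds.** Avron et al. (2017) and Cheng et al. (2022) bound the *number* of Fourier features needed for various guarantees. Musco and Woodruff (2017) reduce matrix multiplication to kernel low-rank approximation. We know of no earlier lower bound of order $nd$ on the cost of computing features.

**Generic Matrices.** A matrix with algebraically independent entries has no fast multiplication. The argument goes back to Motzkin and Belaga; see Bürgisser, Clausen and Shokrollahi (1997). It does not settle our question, because a feature map chooses its own matrix and only has to approximate the kernel.

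**Slowfood.** We prove that for suitable symmetric kernels every accurate feature map nearly reproduces many generic frequencies. This holds even if each feature is an arbitrary function of $d/2$ linear forms. In particular, no choice of fast matrix extends Fastfood's guarantees to all translation invariant kernels. We also give a construction that attains our lower bound on balls of polylogarithmic radius. Table 1 lists the results, with
$$
\beta=\frac{2A-3}{2A-1}\qquad (A>3/2).
$$

| Range of $\lVert v\rVert$ | Bias | Squared error | Upper bound | Lower bound |
|---|---|---|---|---|
| $(\log n)^{3/2}$ | none | $\mathrm{poly}(\lVert v\rVert)/n$ | $O(n\log d)+dn^{o(1)}$ | $\Omega(d)$ |
| $(\log n)^{A}$ | none | $\mathrm{poly}(\lVert v\rVert)/n$ | $O(n\log d)+dn^{\beta+o(1)}$ | $dn^{\beta-o(1)}$ |
| $n^{c}$, any $c>0$ | none | $1/n$ | $n(d-1)$ | $\Omega(nd)$ |
| unrestricted | allowed | $1/n$ | $n(d-1)$ | $(1-o(1))\,n(d-1)$ |

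*Table 1: Worst-case number of additions for band-limited symmetric kernels. The first three rows assume $d\le n\le d^{O(1)}$. The bound $n(d-1)$ is Random Kitchen Sinks. The other entries follow from Theorems 4, 9 and 11.*

## 3 Kernels and Symmetry

### 3.1 Symmetric Kernels

Let $d\ge2$ and let $\mathcal G$ be the group of $d\times d$ signed permutation matrices. The kernel of the orbit of $a\in\mathbb R^d$ is
$$
k_a(v)=\mathbf E_{g\in\mathcal G}\,e^{i\langle ga,v\rangle}=\mathbf E_\pi\prod_{l=1}^d\cos(a_{\pi(l)}v_l),
$$
where $\pi$ is a uniform permutation. Let $\mathcal K_d$ be the class of kernels whose spectral measure $\mu$ is a $\mathcal G$-invariant probability measure on $[-1,1]^d$. They satisfy $k=\int k_a\,d\mu(a)$.

The cube fixes the unit of length. After rescaling, the class contains the product sinc kernel and the Bessel-type kernels that Le et al. (2014) call Matern kernels. Remark 6 covers unbounded spectra.

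### 3.2 Feature Schemes

A *linear circuit of size $s$* is a list of linear forms. It starts with $x_1,\dots,x_d$ and continues with $s$ forms, each a real linear combination of two earlier ones. Thus size counts additions, and multiplications by constants are free.

A *scheme of size $s$ and fan-in $r<d$* is a jointly measurable random map $\phi:\mathbb R^d\to\mathbb C^J$, for any finite $J$, with the following property. For each outcome there is a circuit of size at most $s$ such that each $\phi_j$ is a function of at most $r$ of its forms. These functions are arbitrary and free of charge. The kernel estimate is
$$
\hat k(x,x')=\sum_j\phi_j(x)\overline{\phi_j(x')}.
$$
Write $\|X\|_{\rm rms}=(\mathbf E|X|^2)^{1/2}$. The scheme has *error $\epsilon$ on radius $R$* if
$$
\|\hat k(x,x')-k(x-x')\|_{\rm rms}\le\epsilon\quad\text{whenever }\|x-x'\|\le R .
$$
It is *unbiased* if $\mathbf E\hat k(x,x')=k(x-x')$ for all $x,x'$.

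Fastfood's Fourier features have fan-in $1$ and size $O(n\log d)$. Random Kitchen Sinks have fan-in $1$, size $n(d-1)$, and error $n^{-1/2}$ on every radius. With fan-in $r$ their size drops to $n(d-r)$, since $r-1$ coordinates can be passed directly to the nonlinearity.

## 4 Sampling Basis Functions

### 4.1 A Single Orbit

Fix $a\in[-1,1]^d$. Draw $g,g'\in\mathcal G$ independently and uniformly, and let $Z$ be the cyclic shift. A *block* consists of the frequencies
$$
\omega_j=gZ^jg'a,\qquad j=0,\dots,d-1 .
$$
Each is uniform on the orbit of $a$. The numbers $\langle\omega_j,x\rangle$ form the cyclic correlation of $g'a$ and $g^\top x$, so the FFT computes them with size $O(d\log d)$. Put $\chi_a(t)=\frac1d\sum_j\cos(a_jt)$.

**Lemma 1.** *For all $v\in\mathbb R^d$ and $j\ne j'$,*
$$
\Big|k_a(v)-\prod_l\chi_a(v_l)\Big|\le\frac{\|v\|^4}{d}
\quad\text{and}\quad
\mathrm{Cov}\big(\cos\langle\omega_j,v\rangle,\cos\langle\omega_{j'},v\rangle\big)\le\frac{4+14\|v\|^4}{d}.
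$$

**Proof.** Let $p_l=\min(1,v_l^2)$. For $|y|\le2$ we can write $\cos(v_ly)=1-p_l+p_l\psi_l(y)$ with $|\psi_l|\le1$. Hence
$$
\prod_l\cos(v_ly_l)=\mathbf E_I\prod_{l\in I}\psi_l(y_l),\tag{1}
$$
where $I$ contains each $l$ independently with probability $p_l$. Its size $q$ satisfies $\mathbf E\,q(q-1)\le\|v\|^4$ and $\mathbf Eq\le\|v\|^2$. Drawing $q$ coordinates of $a$ with or without replacement gives laws at total variation distance at most $\binom q2/d$. With (1) this proves the first claim.

For the second, put $b=g'a$ and average over the signs of $g$. The expected product of the two cosines becomes
$$
\frac12\sum_\pm\mathbf E\prod_l\cos\big(v_l(b_{\pi(l)+j}\pm b_{\pi(l)+j'})\big),
$$
with indices modulo $d$. Apply (1) and fix $I$. The $2q$ positions $\pi(l)+j,\ \pi(l)+j'$ with $l\in I$ are distinct except with probability at most $q(q-1)/(d-1)$. If they are distinct, the entries of $b$ there are draws without replacement from $a$, with independent signs.

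So these entries are within total variation distance $4q^2/d$ of independent signed draws. For independent draws the displayed expression equals $\prod_l\chi_a(v_l)^2$. Using the first claim, the covariance is at most $(8\mathbf Eq^2+2\|v\|^4)/d\le(4+14\|v\|^4)/d$. ∎

### 4.2 Balancing Many Orbits

Each orbit we use costs at least one block. We therefore thin out a sample of $n$ orbits while preserving the averages of a chosen space $W$ of Borel functions on $[-1,1]^d$. Below, $\mathrm{dist}(f,W)$ is distance in the supremum norm. The procedure is the walk of Lovett and Meka (2015), and variance bounds of this type appear in Bansal (2019).

**Lemma 2.** *Let $W$ contain the constants and have dimension at most $m$. For any $a^{(1)},\dots,a^{(n)}$ there is a random probability vector $w$ with at most $3m$ nonzero entries such that $\mathbf Ew_i=1/n$ and, for every real $f$,*
$$
\mathrm{Var}\sum_iw_if(a^{(i)})\le\frac{2\,\mathrm{dist}(f,W)^2}{m}.
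$$

**Proof.** Start at $w_i=1/n$, and stop at once if $n\le3m$. Otherwise identify functions with their vectors of values, and call $i$ free while $0<w_i<1/m$.

While the number $F$ of free indices exceeds $2m$, run a standard Brownian motion in the space of vectors that are supported on the free indices and orthogonal to $W$. Update this space whenever an index stops being free. Its orthogonal projection $P$ has $\operatorname{tr}P\ge F-m\ge F/2$.

The process is a bounded martingale and stops after at most $n$ phases. It preserves $\sum_iw_i=1$. At the end at most $2m$ entries are free and at most $m$ equal $1/m$.

Throughout, $\|Pf\|^2\le F\,\mathrm{dist}(f,W)^2\le2\,\mathrm{dist}(f,W)^2\operatorname{tr}P$. By the Itô isometry the variance is $\mathbf E\int\|Pf\|^2dt$, while $\mathbf E\int\operatorname{tr}P\,dt\le\mathbf E\|w\|^2\le1/m$. ∎

The scheme for $k\in\mathcal K_d$ is as follows. The first three steps run once, at initialization.

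1. Draw $a^{(1)},\dots,a^{(n)}$ independently from $\mu$.
2. Draw weights $w$ as in Lemma 2.
3. For each $w_i>0$ take the first $n_i=\lceil nw_i\rceil$ frequencies from independent blocks for $a^{(i)}$.
4. For each such frequency $\omega$, output $\sqrt{w_i/n_i}\,(\cos\langle\omega,x\rangle,\ \sin\langle\omega,x\rangle)$.

**Lemma 3 (Basic Properties).** *This scheme is unbiased, uses at most $2n$ frequencies, and has fan-in $1$ and size $O((n+md)\log d)$. With $v=x-x'$,*
$$
\mathrm{Var}\,\hat k(x,x')\le\frac{6+14\|v\|^4}{n}+\frac2m\,\mathrm{dist}\big(a\mapsto k_a(v),\,W\big)^2 .
$$

**Proof.** We have $\sum_in_i\le2n$, and there are at most $n/d+3m$ blocks. Averaging over steps 3, 2 and 1 in turn gives $\sum_iw_ik_{a^{(i)}}(v)$, then $\frac1n\sum_ik_{a^{(i)}}(v)$, then $k(v)$.

The variances of the three steps add. Step 1 contributes at most $1/n$, and Lemma 2 bounds step 2. By Lemma 1, step 3 contributes at most $\sum_iw_i^2(5+14\|v\|^4)/n_i\le(5+14\|v\|^4)/n$. ∎

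## 5 Analysis

We first choose $W$. We then show that the resulting exponent cannot be improved, and finally remove the assumption of unbiasedness.

### 5.1 Low Variance

**Theorem 4.** *Fix $A>3/2$ and $C\ge1$, and let $n\to\infty$ with $d\le n\le d^C$. Every $k\in\mathcal K_d$ has an unbiased scheme of fan-in $1$ and size $O(n\log d)+dn^{\beta+o(1)}$ such that*
$$
\mathrm{Var}\,\hat k(x,x')\le\frac{8+14\|x-x'\|^4}{n}\qquad\text{for }\|x-x'\|\le(\log n)^A .
$$
*The size bound is uniform in $k$.*

Letting $A$ decrease to $3/2$ gives the first row of Table 1. In that range the size is $O(n\log d)$ as soon as $n\ge d^{1+c}$ for a fixed $c>0$.

The proof groups the orbits into a few classes and expands $k_a$ within each class. The grouping uses sensitivity sampling (Langberg and Schulman, 2010). The sensitivities are bounded by a pigeonhole argument of the kind used to sparsify Cayley graphs (Hsieh et al., 2025).

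**Lemma 5.** *Let $2\le\rho\le R$. The cube $[-1,1]^d$ splits into $\exp(O(\rho^2\log^6R))$ Borel classes such that any $a,c$ in one class satisfy*
$$
|\chi_c(t)|+\rho\,|\chi_a(t)-\chi_c(t)|\le1+t^2/R^2\qquad\text{for }|t|\le R .\tag{2}
$$

**Proof.** For $|b|\le1$ and $0<t\le R$ put
$$
f_b^+(t)=1+\cos bt+\frac{t^2}{R^2},\qquad f_b^-(t)=\frac1{t^2}\Big(1-\cos bt+\frac{t^2}{R^2}\Big).
$$
Inequalities for $f_b$ are meant for both signs and all $t$. Both functions take values in $[R^{-2},3]$ and are $R$-Lipschitz in $b$ and in $t$. For $f^-$ this follows from $(1-\cos bt)/t^2=\int_0^b(b-u)\cos(ut)\,du$. So their logarithms are $R^3$-Lipschitz.

Let $\bar f_a=\frac1d\sum_jf_{a_j}$. It suffices to find classes in which $|\log\bar f_a-\log\bar f_c|\le1/(2\rho)$. Indeed, then $\rho|\bar f_a-\bar f_c|\le\bar f_c$, and the two signs together give (2).

*Domination.* Take $L=O(\log R)$ with $2^{L-1}>2LR+1$. We claim that any $b_1,\dots,b_L\in[-1,1]$ include one with
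$$
f_{b_i}\le L\sum_{j\ne i}f_{b_j}.\tag{3}
$$
Two distinct index sets of even size have sums within $1/R$ of each other. Their symmetric difference $I$ is nonempty and has even size, and $|\sum_{j\in I}\pm b_j|\le1/R$ for suitable signs.

Let $\xi_j=b_jt$ for $f^-$ and $\xi_j=b_jt+\pi$ for $f^+$. In both cases $\sum_{j\in I}\pm\xi_j$ is within $t/R$ of $2\pi\mathbb Z$. Hence any fixed $i\in I$ satisfies
$$
|\sin(\xi_i/2)|\le\sum_{j\in I\setminus\{i\}}|\sin(\xi_j/2)|+\frac t{2R}.
$$
Squaring and applying Cauchy–Schwarz gives (3).

*Sensitivities.* Draw $b_1,\dots,b_L$ independently from a finite multiset $X$. By symmetry, (3) holds for $i=1$ with probability at least $1/L$. This remains true conditionally on some value $b_1=b$. Taking expectations shows that $f_b$ is at most $L^3$ times the average of $f$ over $X$.

Apply this to the coordinates of $a$, remove $b$, and repeat. Also, $f_b\le3R^2\bar f_a$ always holds. After reordering the coordinates we obtain
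$$
f_{a_j}\le\sigma_j\bar f_a,\qquad\sigma_j=\min(3R^2,L^3d/j),\qquad\bar\sigma:=\frac1d\sum_j\sigma_j=O(\log^4R).
$$

*Sampling.* Draw $j$ with probability $\sigma_j/(d\bar\sigma)$. The function $(\bar\sigma/\sigma_j)f_{a_j}$ has mean $\bar f_a$ and lies between $0$ and $\bar\sigma\bar f_a$. Average $B=O(\rho^2\log^5R)$ independent copies.

Apply the Chernoff bound and a union bound on a grid of values of $t$ with spacing $1/(32\rho R^3)$. Some such average $\tilde f$ has $|\log\tilde f-\log\bar f_a|\le1/(16\rho)$ on the grid, and hence at most $1/(8\rho)$ everywhere.

The weights $\bar\sigma/\sigma_j$ lie in $[1/(3R^2),3R^2]$. Round their logarithms and the sampled $a_j$ to the same spacing. This changes $\log\tilde f$ by at most $1/(8\rho)$ and leaves $R^{O(B)}$ possible functions. Assign $a$ to the first of these whose logarithm is within $1/(4\rho)$ of $\log\bar f_a$. ∎

**Proof [Theorem 4].** Set
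$$
\lambda=\log n,\quad R=\lambda^A,\quad\kappa=\frac2{2A-1},\quad K=\Big\lfloor\frac{\kappa\lambda}{\log\lambda}\Big\rfloor,\quad\rho=\frac{\sqrt\lambda}{(\log\lambda)^4}.\tag{4}
$$
Note that $\beta=1-\kappa=\kappa(A-3/2)$. Lemma 5 gives $n^{o(1)}$ classes. Fix a representative $c$ of each.

*Expansion Within a Class.* Let $\|v\|\le R$ and let $a$ be in the class of $c$. Consider
$$
P(z)=\prod_l\big[\chi_c(v_l)+z(\chi_a(v_l)-\chi_c(v_l))\big].
$$
By Lemma 1, $|k_a(v)-P(1)|\le R^4/d$. By (2), $|P(z)|\le e$ for $|z|=\rho$. Cauchy's estimate shows that, for large $n$, dropping the powers above $z^K$ changes $P(1)$ by at most $\rho^{-K}=n^{-\kappa/2+o(1)}$.

What remains is a linear combination of products $\prod_{l\in I}\chi_a(v_l)$ with $|I|\le K$. Its coefficients depend only on $c$ and $v$, and their absolute values sum to at most $(3d)^K$.

*Expansion in Moments.* Let $M_p(a)=\frac1d\sum_ja_j^p\in[-1,1]$, so that $\chi_a(t)=\sum_p(-1)^pM_{2p}(a)t^{2p}/(2p)!$. Put $D=\lceil4R\sqrt K\rceil$. Since $\sum_{l\in I}|v_l|\le R\sqrt K$, the terms of total degree above $D$ in one product sum in absolute value to at most
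$$
e^{-D}\prod_{l\in I}\cosh(ev_l)\le e^{-R\sqrt K}.
$$
Here $R\sqrt K=\lambda^{A+1/2-o(1)}$ and $K\log(3d)=O(\lambda^2)$. As $A>3/2$, dropping these terms from all the products costs at most $1/n$ for large $n$.

Let $W$ be spanned by the products of a class indicator with $M_{p_1}\cdots M_{p_K}$, where $0\le p_1\le\dots\le p_K$ and $\sum_ip_i\le D$. We have shown that
$$
\mathrm{dist}\big(a\mapsto k_a(v),W\big)\le\delta:=n^{-\kappa/2+o(1)}+R^4/d .
$$

*Counting.* The numbers $p_i+i$ are distinct positive integers with sum at most $D+K^2$. There are therefore at most
$$
\frac1{K!}\binom{D+K^2}{K}\le\big(O(R/K^{3/2})\big)^K=n^{\beta+o(1)}
$$
choices of $(p_i)$, and $\dim W\le n^{\beta+o(1)}$. Apply Lemma 3 with $m=\max(\dim W,\lceil n\delta^2\rceil)\le n^{\beta+o(1)}+n/d$. ∎

**Remark 6 (Unbounded Spectra).** Suppose that a $\mathcal G$-invariant $\mu$ gives mass $p\le1/n$ to $\{\|\omega\|_\infty>b\}$. With probability $p$ use a single frequency from this tail. Otherwise apply Theorem 4 to the rest, rescaled by $b$. The scheme stays unbiased and gains at most $4/n$ in variance, with $b\|v\|$ in place of $\|v\|$ throughout. For spectra with subgaussian coordinates, $b=O(\sqrt{\log n})$.

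### 5.2 From Features to Frequencies

Both lower bounds rest on two lemmas. Identify linear forms with vectors. The *reach* of a circuit is the union of all subspaces spanned by at most $r$ of its forms. For a finite measure $\nu$ write $\hat\nu(v)=\int e^{i\langle\omega,v\rangle}d\nu(\omega)$.

The first lemma says that nonlinearities can only create frequencies near the reach.

**Lemma 7.** *Let a scheme for $k=\hat\mu$ have error $\epsilon$ on radius $R$. For each $\eta>0$ there is a random finite measure $\nu\ge0$ with these properties.*

1. *It is carried by the points within distance $\eta$ of the reach.*
2. *$\|\hat\nu(v)-k(v)\|_{\rm rms}\le\epsilon+\eta$ for $\|v\|\le R$.*
3. *If the scheme is unbiased, then $\mathbf E\nu=\mu*\tau$ for a probability measure $\tau$ on the ball of radius $\eta$.*

**Proof.** Let $\mathcal F$ be the unitary Fourier transform. Take $h(x)$ proportional to $\prod_l(\sin(\xi x_l)/x_l)^2$, with $h\ge0$ and $\int h^2=1$. Let $\tau$ have density $|\mathcal Fh|^2$. For small $\xi$, the measure $\tau$ lives on the ball of radius $\eta$, and
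$$
\hat\tau(v)=\int h(x+v)h(x)\,dx\in[1-\eta,1]\qquad\text{for }\|v\|\le R .
$$
Since $\mathbf E\hat k(x,x)\le1+\epsilon$, each $\phi_jh$ is almost surely in $L^2$. Let $\nu$ have density $\sum_j|\mathcal F(\phi_jh)|^2$.

Each $\phi_j$ depends only on the projection of $x$ onto a subspace $U$ of the reach. Multiplication by $\phi_j$ commutes with the partial Fourier transform along $U^\perp$. Hence $\mathcal F(\phi_jh)$ vanishes at distance more than $\eta$ from $U$. This is claim 1.

By Plancherel,
$$
\hat\nu(v)-k(v)\hat\tau(v)=\int\big[\hat k(x+v,x)-k(v)\big]h(x+v)h(x)\,dx .
$$
Minkowski's inequality gives claim 2. Taking expectations gives claim 3, where Fubini applies because $\mathbf E|\hat k(x,x')|\le1+\epsilon$ by Cauchy–Schwarz. ∎

The second lemma is the classical parameter count, in a form that tolerates small perturbations. Algebraic independence is always over $\mathbb Q$.

**Lemma 8.** *For each finite $\Omega\subset\mathbb R^d$ there is $\eta_0(\Omega)>0$ such that the following holds for all $s$ and $r$. Suppose that distinct $\omega_1,\dots,\omega_m\in\Omega$ lie within $\eta_0$ of the reach of a circuit of size $s$, and that $q$ of their coordinates are algebraically independent. Then $s+mr\ge q$.*

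**Proof.** By induction along the circuit, each form is a scalar multiple of the corresponding form in a circuit whose gates are all of the type $u+cu'$. Fix the wiring of that circuit, and fix $r$ of its forms for each of the $m$ points. An $m$-tuple of vectors in the chosen spans is then given by integer polynomials in $s+mr$ parameters.

If $s+mr<q$, the polynomials for our $q$ coordinates satisfy a nonzero polynomial relation over $\mathbb Q$. This relation fails at $(\omega_1,\dots,\omega_m)$, and hence on a neighborhood of it. There are only finitely many choices of points, coordinates, wirings and forms with $s+mr<q$. So one $\eta_0$ excludes them all. ∎

### 5.3 The Exponent is Optimal

**Theorem 9.** *Let $1\le K\le\min(d,H)$ be integers. There is $k\in\mathcal K_d$ such that every unbiased scheme of fan-in $r$ with error $\epsilon>0$ on radius $R=2\pi H\sqrt K$ has size*
$$
s\ge\frac{d-r}{\binom HK^{-1}+8\,(8eK)^K\epsilon^2}.
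$$

**Proof.** We construct $N=\binom HK$ orbits that can be told apart on the ball, and show that a scheme must use many of them.

*The Kernel.* For each $K$-element set $S\subset\{1,\dots,H\}$, let $a^S$ have $\lfloor d/K\rfloor$ coordinates equal to $u/(2H+1)$ for each $u\in S$. Its other coordinates are zero. Let $t$ be uniform on $\{-H,\dots,H\}^K$ and put $v_t=2\pi(t,0,\dots,0)$, so that $\|v_t\|\le R$. Then
$$
k_{a^S}(v_t)=\sum_{u\in\{0,\dots,H\}^K}P_S(u)\prod_{l=1}^K\cos\frac{2\pi u_lt_l}{2H+1},
$$
where $P_S$ is the law of $K$ draws without replacement from $(2H+1)a^S$.

The cosine products are orthogonal and have mean square at least $2^{-K}$. If $u$ is one of the $K!$ orderings of $S$, then $P_S(u)\ge(2K)^{-K}$, and $P_{S'}(u)=0$ for $S'\ne S$. So for all real $c_S$,
$$
\mathbf E_t\Big(\sum_Sc_Sk_{a^S}(v_t)\Big)^2\ge\gamma\sum_Sc_S^2,\qquad\gamma=(8eK)^{-K}.\tag{5}
$$
Perturb the $a^S$ so that all their coordinates are algebraically independent and (5) holds with $\gamma/2$. Let $k=\frac1N\sum_Sk_{a^S}$, and let $\Omega$ be the union of these orbits.

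*Weights of the Orbits.* Apply Lemma 7 with $2\eta$ below $\eta_0(\Omega)$ and below the least distance between points of $\Omega$. By claim 3, $\nu$ almost surely lives within $\eta$ of $\Omega$. The mass $w_S$ that it places within $\eta$ of the orbit of $a^S$ has mean $1/N$.

The function $\omega\mapsto k_\omega(v)$ is $\mathcal G$-invariant and $\|v\|$-Lipschitz. Hence $\mathbf E_g\hat\nu(gv_t)=\int k_\omega(v_t)\,d\nu(\omega)$ differs from $\sum_Sw_Sk_{a^S}(v_t)$ by at most $\eta R\,\hat\nu(0)$. For small enough $\eta$, claim 2 therefore gives
$$
\Big\|\sum_S(w_S-1/N)\,k_{a^S}(v_t)\Big\|_{\rm rms}\le2\epsilon\qquad\text{for every }t.
$$
With (5) this yields $\mathbf E\sum_Sw_S^2\le1/N+8\epsilon^2/\gamma$.

*Counting Parameters.* If $w_S>0$, some signed permutation of $a^S$ lies within $2\eta$ of the reach. If this happens for $m$ sets, Lemma 8 gives $s+mr\ge md$. So at most $s/(d-r)$ weights are nonzero. By Cauchy–Schwarz,
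$$
1=\Big(\mathbf E\sum_Sw_S\Big)^2\le\frac s{d-r}\Big(\frac1N+\frac{8\epsilon^2}\gamma\Big).\qquad∎
$$

**Corollary 10.** *Let $n\to\infty$ with $d\le n\le d^{O(1)}$. In the worst case over $\mathcal K_d$, unbiased schemes of fan-in at most $d/2$ obey the following bounds.*

1. *For fixed $A>3/2$, variance $n^{-1+o(1)}$ on radius $(\log n)^A$ requires size $dn^{\beta-o(1)}$.*
2. *A variance bound $p(\|v\|)/n$ for all $v$, with a fixed polynomial $p$, requires size $dn^{1-o(1)}$.*
3. *For fixed $c>0$, variance $O(1/n)$ on radius $n^c$ requires size $\Omega(nd)$.*

**Proof.** For claim 1 take $R$ and $K$ from (4), and let $H=\lfloor R/(2\pi\sqrt K)\rfloor$. Then $\binom HK\ge(H/K)^K=n^{\beta+o(1)}$ and $(8eK)^K=n^{1-\beta+o(1)}$. Claim 2 follows because $\beta\to1$ as $A\to\infty$. For claim 3 fix $K>1/c$ and take $H=\lceil Kn^{1/K}\rceil$. ∎

Claim 2 concerns exactly the form of guarantee that Le et al. (2014) prove for the Gaussian kernel.

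### 5.4 Random Kitchen Sinks are Optimal

A biased scheme need not put its frequencies anywhere near the spectrum of $k$. We now show that on a large enough ball this freedom does not help.

**Theorem 11.** *Let $a_1,\dots,a_N\in[-1,1]^d$ have algebraically independent coordinates $a_{ij}$, and let $k=\frac1N\sum_ik_{a_i}$. There is a finite $R$, depending only on $k$, such that every scheme of fan-in $r$ with error $\epsilon$ on radius $R$ has size*
$$
s\ge\frac{(1-300\,\epsilon_*^{1/3})\,d-r}{\epsilon_*^2},\qquad\text{where }\epsilon_*=\epsilon+2N^{-1/2}.
$$

Almost every choice of the $a_i$ qualifies. By the Lindemann–Weierstrass theorem, so does $a_{ij}=\exp(-\sqrt{p_{ij}})$ with distinct primes $p_{ij}$. For $\epsilon=n^{-1/2}$, $N=n^2$ and $r\le d/2$ the bound is $(1-o(1))\,n(d-r)$, uniformly in $d$. Random Kitchen Sinks achieve $n(d-r)$.

The proof encodes frequencies as integer arrays, so that the spectrum of $k$ consists of signed permutation matrices. Four statistics nearly characterize these matrices, and each can be tested through values of the kernel. The encoding uses products of Fejér kernels, as in the proof of Kronecker's theorem by Bohr and Jessen (1932).

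**Proof.** Put $\delta=\epsilon_*^{1/3}$ and $\epsilon'=\epsilon+N^{-1/2}$. We may assume $(1-300\delta)d>r$, since otherwise there is nothing to prove.

*Passing to Integer Arrays.* View $M\in\mathbb Z^{N\times d\times d}$ as $N$ layers of size $d\times d$, and define $\omega(M)\in\mathbb R^d$ by
$$
\omega(M)_l=\sum_{i,j}M_{ijl}\,a_{ij}.
$$
This map is injective. Let $\mu_0$ be uniform on the arrays that have a signed permutation matrix in one layer and zeros elsewhere. Its image under $\omega$ is the spectral measure of $k$.

Choose an integer $Q\ge2$ with $1-(1-1/Q)^d\le N^{-1/2}/3$. Put
$$
F(M)=\prod_{i,j,l}\big(1-|M_{ijl}|/Q\big)_+,\qquad\Omega=\{\omega(M):F(M)>0\}.
$$
Choose $\eta\le N^{-1/2}/3$ below the least $\ell_\infty$ distance between points of $\Omega$, and with $(\sqrt d+1)\eta\le\eta_0(\Omega)$. The function $T(\xi)=\prod_l(1-|\xi_l|/\eta)_+$ is the characteristic function of a probability density $p$ on $\mathbb R^d$. For $\theta\in\mathbb R^{N\times d\times d}$ define
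$$
p_\theta(v)=p(v)\sum_MF(M)\,e^{i\langle M,\theta\rangle-i\langle\omega(M),v\rangle}.
$$
The sum is a product of Fejér kernels at the points $\theta_{ijl}-a_{ij}v_l$, so $0\le p_\theta\le Q^{Nd^2}p$. Only $M=0$ contributes to $\int p_\theta$, so $p_\theta$ is a probability density. Choose $R$ such that every $p_\theta$ has mass at most $N^{-1/2}/12$ outside the ball of radius $R$. None of these choices depends on the scheme.

Take $\nu$ from Lemma 7 and define nonnegative random weights
$$
\alpha(M)=F(M)\int T(\xi-\omega(M))\,d\nu(\xi).
$$
Then
$$
\int\hat\nu\,p_\theta=\sum_M\alpha(M)e^{i\langle M,\theta\rangle},\qquad
\int k\,p_\theta=(1-1/Q)^d\sum_M\mu_0(M)e^{i\langle M,\theta\rangle}.
$$
The quantity $\|\hat\nu(v)-k(v)\|_{\rm rms}$ is at most $\epsilon+\eta$ inside the ball. Outside it is at most $\|\hat\nu(0)\|_{\rm rms}+1\le4$.

Call $f$ a *test* if $f(M)=\mathbf E_\theta e^{i\langle M,\theta\rangle}$ for some law of $\theta$, and write $\alpha(f)=\sum_M\alpha(M)f(M)$. Minkowski's inequality and our choices of $Q$, $\eta$ and $R$ give
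$$
\|\alpha(f)-\mu_0(f)\|_{\rm rms}\le\epsilon'\qquad\text{for every test }f.\tag{6}
$$

*Most of the Weight is on Near-Permutations.* Index the rows of $M$ by $(i,j)$ and the columns by $l$. Define
$$
X_1=\#\{\text{nonzero layers}\},\quad X_2=\frac{\#\{\text{nonzero rows}\}}d,\quad X_3=\frac{\#\{\text{nonzero columns}\}}d,\quad X_4=\frac{\|M\|_1}d .
$$
All four equal $1$ on the support of $\mu_0$.

Each $e^{-tX_h}$ with $t\ge0$ is a test. For $X_1$, treat the layers independently: set $\theta=0$ on a layer with probability $e^{-t}$, and otherwise fill the layer with independent uniform angles. For $X_2$ and $X_3$ do the same with rows or columns and probability $e^{-t/d}$. For $X_4$ use independent Cauchy entries of scale $t/d$.

The penalty $\Psi=\sum_{h=1}^4(e^{-X_h}-e^{-1})^2$ is thus a combination of tests whose coefficients have absolute sum below $8$. Since $\mu_0(\Psi)=0$, (6) gives $\mathbf E\alpha(\Psi)\le8\epsilon'\le8\delta^3$.

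Call $M$ *good* if $|X_h-1|\le\delta$ for all $h$. Any other $M$ has $\Psi(M)\ge\delta^2/16$. The constant test shows that the expected total weight is at least $1-\delta$. A good array has exactly one nonzero layer. Let $w_i$ be the total weight of the good arrays in layer $i$. Because $\alpha\ge0$, we obtain
$$
\mathbf E\sum_iw_i\ge1-129\delta.\tag{7}
$$

*Each Layer is Expensive.* Call a row or column *simple* if its $\ell_1$ norm is $1$. Other nonzero rows have norm at least $2$. So a good $M$ has at least $2(1-\delta)d-(1+\delta)d=(1-3\delta)d$ simple rows. The same bound holds for columns.

There are at most $(1+\delta)d$ nonzero entries. Hence at least $(1-7\delta)d$ of them lie in both a simple row and a simple column. Each such entry gives a coordinate $\omega(M)_l=\pm a_{ij}$, and the indices $j$ are distinct.

If $\alpha(M)>0$, then $\omega(M)$ lies within $(\sqrt d+1)\eta$ of the reach. Suppose that $w_i>0$ for $m$ layers, and pick one good array of positive weight in each. Lemma 8 gives $s+mr\ge m(1-7\delta)d$. Thus, almost surely,
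$$
\#\{i:w_i>0\}\le m_0:=\frac{s}{(1-7\delta)d-r}.\tag{8}
$$

*Many Layers are Needed.* For $\sigma\in\{\pm1\}^N$ let
$$
f_\sigma(M)=\frac1d\sum_{j=1}^d\prod_{i=1}^N\sigma_i^{\sum_lM_{ijl}}.
$$
This is a test: pick $j$ uniformly, set $\theta=\pi$ on row $(i,j)$ whenever $\sigma_i=-1$, and set $\theta=0$ elsewhere. We have $\mu_0(f_\sigma)=\frac1N\sum_i\sigma_i$.

As a multilinear polynomial in $\sigma$, each $f_\sigma(M)$ has nonnegative coefficients. If $M$ is good and lies in layer $i$, its simple rows give $\sigma_i$ a coefficient of at least $1-3\delta$. So the coefficient $c_i$ of $\sigma_i$ in $\alpha(f_\sigma)$ is at least $(1-3\delta)w_i$.

Square (6) and average over $\sigma$. Bessel's inequality gives $\mathbf E\sum_i(c_i-1/N)^2\le\epsilon'^2$. Therefore
$$
(1-3\delta)\Big(\mathbf E\sum_iw_i^2\Big)^{1/2}\le\epsilon'+N^{-1/2}=\epsilon_*.\tag{9}
$$

By Cauchy–Schwarz, (7), (8) and (9) give $(1-129\delta)(1-3\delta)\le\sqrt{m_0}\,\epsilon_*$. Hence $m_0\ge(1-264\delta)/\epsilon_*^2$, and
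$$
s\ge\frac{(1-264\delta)\big((1-7\delta)d-r\big)}{\epsilon_*^2}\ge\frac{(1-300\delta)d-r}{\epsilon_*^2}.\qquad∎
$$

**Remark 12 (Smooth Spectra).** With $\epsilon_*=\epsilon+3N^{-1/2}$, the bound also holds for every kernel within $N^{-1/2}$ of $k$ on the ball of radius $R$. One example is the product of $k$ with a wide Gaussian, whose spectral measure is a Gaussian mixture.

## 6 Summary

Fastfood's guarantees do not extend to all translation invariant kernels, even to those that treat every coordinate alike. For some of these kernels Random Kitchen Sinks use asymptotically the fewest additions possible. For unbiased features with $n=d$, near-linear cost is attainable up to radius $(\log d)^{3/2}$. At larger radii $(\log d)^A$ the optimal exponent is $2-2/(2A-1)$.

The lower bounds are worst-case statements in exact real arithmetic, for feature maps with one nonlinear layer. The hard kernels depend on the target accuracy, and we prove no lower bound for a standard kernel such as the Laplace kernel. The proof of Theorem 11 gives no useful estimate of its radius. The optimal cost of biased features on balls of polynomial radius remains open.
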